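\documentclass[runningheads,11pt,a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\mainmatter

\title{An Elementary Proof of Stability and Differential Privacy for
Penalized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof for Private Penalized Regression}
\maketitle

\begin{abstract}
Motivated by attacks on genetic databases, Yu, Rybar, Uhler and Fienberg showed
how to fit and tune a regression with a convex penalty under differential
privacy. Their guarantee consists of a stability theorem for the validation
score and a privacy theorem for objective perturbation. Here we derive both from
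one inequality for strongly convex functions and an estimate of the volume of a
box. The privacy proof compares sets of noise vectors, so it applies directly to
nondifferentiable penalties and to constraints. It needs no output densities, no
determinants, no smoothing and no limit theorem for private mechanisms. We also
show that the published validation constant is false without a hypothesis used
tacitly in its proof. We recover it under that hypothesis and for logistic
regression, and we give a constant that is valid in general.
\end{abstract}

\section{Introduction}

\subsection{Background on privacy in association studies}

A genome-wide association study (GWAS) searches a very large number of genetic
markers for the few that affect a disease. Homer et al.~\cite{Homer} showed that
even summary statistics of such a study can reveal who took part in it.
Differential privacy~\cite{Dwork} limits disclosures of this kind, and private
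methods for screening individual markers were given in~\cite{Uhler,Johnson}.

Yu, Rybar, Uhler and Fienberg~\cite{Yu} treated the next stage of the analysis,
in which the selected markers enter a logistic regression with an elastic-net
penalty. Both the fitted coefficients and the choice of penalty must be
protected, so their main result has two parts. The \emph{stability theorem}
bounds the effect of one record on the validation score, which is what the
private tuning procedure of Chaudhuri and Vinterbo~\cite{CV} requires. The
\emph{privacy theorem} states that a random linear term in the objective makes
its minimizer differentially private. Neither assumes a differentiable penalty.

\subsection{Methods for proving stability and privacy}

Stability of strongly convex minimization is classical. The device that we use,
moving two minimizers toward each other, comes from Bousquet and
Elisseeff~\cite{BE}. Versions of the resulting distance bound appear
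in~\cite{CMS} for differentiable objectives and in~\cite{Yu,LR} for
nondifferentiable ones. We claim no novelty for this bound.

Privacy has required a much longer argument. Chaudhuri, Monteleoni and
Sarwate~\cite{CMS} compute the density of the minimizer and bound a ratio of
Jacobian determinants. With an $\ell_1$ penalty there is no density, since
coefficients vanish with positive probability. Kifer, Smith and
Thakurta~\cite{KST} therefore approximate the problem by smooth unconstrained
ones and prove that privacy survives in the limit. Yu et al.\ repeat the
determinant calculation and then invoke this method. The later analyses known to
us follow the same plan. Redberg et al.~\cite{RKW} and Watkins and
Arora~\cite{WA} work with smooth objectives, and Cortild and Cartis~\cite{CC}
use successive approximation for their quadratic perturbation.

We work instead with the noise, which has a density whatever the penalty. Two
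noise vectors are paired if they give the same estimate on two data sets. For
smooth problems this pairing is implicit in~\cite{CMS}. Neel et al.~\cite{NRVW}
use such a map explicitly for a different mechanism on a discrete parameter
space, where it is piecewise a translation. Tian Harris et al.~\cite{Tian}
recover the noise from nonsmooth optimality conditions for the purpose of
selective inference. Our observation is that the inequality behind stability
also shows that the pairing exists and is Lipschitz. Together with the rank
condition on the loss, this controls its effect on volume, and the penalty is
never differentiated.

In Section~\ref{sec:stability} we state the stability theorem and explain a
necessary correction to its published form. In Section~\ref{sec:privacy} we
state the privacy theorem and compare the proofs. In Section~\ref{sec:logistic}
we specialize to logistic regression. Appendix~\ref{sec:proofs} contains the
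complete proofs, which rely on none of the papers cited above.

\section{Stability of penalized regression}
\label{sec:stability}

We first fix notation. Records belong to a set $\mathcal D$, and $D\sim D'$ means
that the data set $D'$ arises from $D$ by replacing one record. Lipschitz
constants refer to the Euclidean norm. A function $F$ on a convex set is
$\mu$-strongly convex if, for all $u,v$ and $0<\tau<1$,
\begin{equation}\label{eq:sc}
F(u+\tau(v-u))\le(1-\tau)F(u)+\tau F(v)
 -\tfrac{\mu}{2}\,\tau(1-\tau)\norm{u-v}_2^2 .
\end{equation}
If $\mu>0$, $F$ is continuous, and the set is nonempty and closed, then $F$ has
exactly one minimizer.

\begin{definition}[differential privacy~\cite{Dwork}]
A mechanism $\mathcal K$ with values in $\R^s$ is called
$\epsilon$-differentially private when
$\PP(\mathcal K(D)\in S)\le e^{\epsilon}\,\PP(\mathcal K(D')\in S)$ for every
pair $D\sim D'$ and every Borel set $S$.
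\end{definition}

A training procedure computes an estimate $\mathcal T(\lambda;T,b)\in\R^s$ from
a tuning parameter $\lambda\in\Lambda$, training data $T\in\mathcal D^n$ and a
random vector $b\in\R^s$. The privacy budget $\epsilon>0$ is fixed throughout.
On validation data $V\in\mathcal D^m$, an estimate $\theta$ receives the score
$q(\theta,V)=-\frac1m\sum_{d\in V}h(\theta;d)$.

\begin{definition}[stability~\cite{CV}]
The score $q$ is $(\beta_1,\beta_2,\delta)$-stable for $\mathcal T$ and
$\Lambda$ when some set $E$ with $\PP(b\in E)\ge1-\delta$ has the following
property. For all $b\in E$, $\lambda\in\Lambda$, $T\sim T'$ and $V\sim V'$, the
estimates $\theta=\mathcal T(\lambda;T,b)$ and
$\theta'=\mathcal T(\lambda;T',b)$ satisfy
\[
|q(\theta,V)-q(\theta',V)|\le\frac{\beta_1}{n},\qquad
|q(\theta,V)-q(\theta,V')|\le\frac{\beta_2}{m}.
\]
\end{definition}

The procedure of~\cite{Yu} is built from convex functions
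$r_1,\dots,r_t:\R^s\to\R$, each minimized at $0$, and a set
$\Lambda\subset\{0,1\}^t$ of $k$ candidates. Write $r=(r_1,\dots,r_t)$, and let
$c_{\min}$ be the supremum of the $c$ for which every $\lambda^Tr$,
$\lambda\in\Lambda$, is $c$-strongly convex. By~\eqref{eq:sc} this supremum is
attained. Given $\varphi>0$ and $c^*$ with $\mu:=\max\{c^*,c_{\min}\}>0$, the
estimate $\mathcal T(\lambda;T,b)$ is the minimizer of
\[
L_T(\theta)=\frac1n\sum_{d\in T}l(\theta;d)+P(\theta)
 +\frac{\varphi}{\epsilon n}\,b^T\theta,\qquad
P(\theta)=\lambda^Tr(\theta)+\frac{\mu-c_{\min}}{2}\norm{\theta}_2^2 .
\]

\begin{theorem}\label{thm:stability}
Suppose that $l(\cdot\,;d)$ is convex and $\gamma$-Lipschitz and that
$h(\cdot\,;d)$ is non-negative and $\kappa$-Lipschitz for every record $d$.
Suppose that $\PP(\norm{b}_2>\xi)\le\delta/k$, where $0<\delta<1$, and put
\[
R=\frac1\mu\Bigl(\gamma+\frac{\varphi\xi}{\epsilon n}\Bigr),\qquad
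h^*=\sup_{\theta,d}h(\theta;d),\qquad h_0=\sup_d h(0;d).
\]
Then $q$ is $(\beta_1,\beta_2,\delta/k)$-stable with
\[
\beta_1=\frac{2\gamma\kappa}{\mu},\qquad
\beta_2=\sup_{\norm{\theta}_2\le R}\ \sup_{d,d'}|h(\theta;d)-h(\theta;d')|
\ \le\ \min\{h^*,\,h_0+\kappa R\}.
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{pf:stability}. \qed
\end{proof}

The statement in~\cite[Section~2]{Yu} has the same $\beta_1$, and has
$\min\{h^*,\kappa R\}$ for $\beta_2$. Its proof bounds $h(\theta;d)$ by
$\kappa\norm{\theta}_2$, a step that presupposes $h_0=0$. Under that hypothesis
Theorem~\ref{thm:stability} gives the published constants. It also gives them
for the logistic score, although there $h_0=\log2$ (Section~\ref{sec:logistic}).

Without some such hypothesis the published statement is false. Take
$\mathcal D=\{0,1\}$ and $h(\theta;d)=d+\min\{1,\norm{\theta}_2\}$, so that
$\kappa=1$. Changing a validation record from $0$ to $1$ changes $q$ by exactly
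$1/m$ at every $\theta$. This forces $\beta_2\ge1$, whereas $\kappa R<1$ once
$c^*$ is large.

\section{Privacy of the perturbed minimizer}
\label{sec:privacy}

For $j\in\{1,2\}$, let $B_j$ be the distribution on $\R^s$ with density
\[
f(b)\propto\exp\bigl(-\norm{b}_j/2\bigr).
\]
Algorithm~\ref{alg} is the mechanism of~\cite[Section~3]{Yu}, with the same
constants. As in that paper, $r$ now denotes a single penalty and $\lambda$ its
modulus of strong convexity. We make explicit that the domain is closed, so that
the minimizer exists, and that the bounds on the loss apply to every possible
record.

\begin{algorithm}
\caption{Objective perturbation with a convex penalty}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $D\in\mathcal D^n$; a nonempty closed convex set
$\Theta\subseteq\R^s$; $\epsilon,\lambda,\varphi>0$ and $j\in\{1,2\}$; a
$\lambda$-strongly convex penalty $r:\R^s\to\R$; a convex loss $l$. For every
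record $d$ and throughout $\Theta$, the Hessian $\nabla^2l(\cdot\,;d)$ is
continuous, of rank at most $1$ and of operator norm at most $c$, and
$\norm{\nabla l(\cdot\,;d)}_j\le\kappa_j$. The parameters satisfy
$\varphi\ge2\kappa_j$ and $\lambda\ge c/\bigl(n(e^{\epsilon/4}-1)\bigr)$.
\STATE Draw $b$ from $B_j$.
\RETURN the minimizer over $\Theta$ of
$\displaystyle\frac1n\sum_{d\in D}l(\theta;d)+r(\theta)
 +\frac{\varphi}{\epsilon n}\,b^T\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
For either choice of $j$, the output of Algorithm~\ref{alg} satisfies
$\epsilon$-differential privacy.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{pf:privacy}. \qed
\end{proof}

The idea is that inserting or deleting a record can be offset exactly by
shifting the noise by a multiple of that record's gradient at the estimate. The
shift is short, so it multiplies the noise density by at most $e^{\epsilon/4}$.
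To first order it varies in only one direction, so it multiplies volume by at
most $1+c/(n\lambda)\le e^{\epsilon/4}$. A replacement is a deletion followed by
an insertion, and the four factors give $e^\epsilon$.

\subsection{Comparison with the earlier proofs}

For stability, the proof in~\cite{Yu} splits two objectives into a common part
and two convex remainders, and argues with subgradients. We apply
Lemma~\ref{lem:min} to the difference of the objectives, which need not be
convex. The lemma follows from~\eqref{eq:sc} in one display. The saving in this
half is modest, since the known arguments were already short, but the same lemma
then supplies all the convex analysis in the privacy proof.

For privacy, the existing proof~\cite{CMS,KST,Yu} begins with a smooth
unconstrained problem. It uses the change-of-variables theorem, a determinant
identity for rank-two updates, and estimates of singular values. It then needs
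smooth approximations of the penalty, further approximations for the constraint,
convergence of the minimizers in both cases, and a theorem on limits of private
mechanisms. We replace these steps by Lemma~\ref{lem:min} and by
Lemma~\ref{lem:vol}, whose proof compares the sides of two boxes. The objective
is never approximated, and the smooth, nonsmooth and constrained cases are
handled at once.

\section{Application to elastic-net logistic regression}
\label{sec:logistic}

Let records be pairs $(x,y)$ with $y\in\{-1,1\}$ and $\norm{x}_j\le\kappa$, so
that also $\norm{x}_2\le\kappa$. Take
\[
l(\theta;x,y)=h(\theta;x,y)=\log\bigl(1+e^{-y\theta^Tx}\bigr).
\]
With $p=(1+e^{y\theta^Tx})^{-1}$, the gradient is $-pyx$ and the Hessian is
$p(1-p)xx^T$. We may thus take $\gamma=\kappa_j=\kappa$ and $c=\kappa^2/4$. An
elastic-net penalty is a non-negative combination of $\norm{\theta}_1$ and
$\norm{\theta}_2^2$, so it is convex and minimized at $0$. By
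Theorem~\ref{thm:privacy}, each candidate fit with noise $B_j$ is
$\epsilon$-differentially private if $\varphi\ge2\kappa$ and
$c^*\ge\kappa^2/\bigl(4n(e^{\epsilon/4}-1)\bigr)$.

On the ball $\norm{\theta}_2\le R$ we have $|\theta^Tx|\le\kappa R$. Hence
Theorem~\ref{thm:stability} holds with $\beta_1=2\kappa^2/\mu$ and
\[
\beta_2\le\log\bigl(1+e^{\kappa R}\bigr)-\log\bigl(1+e^{-\kappa R}\bigr)
=\kappa R .
\]
The stability constants of~\cite{Yu} are therefore valid for the logistic score.

\section{Conclusions}

One inequality for minimizers underlies both parts of the guarantee for private
penalized regression. Applied to a change in the data, it gives stability.
Applied to a change in the noise, it shows that the estimate is a Lipschitz
function of the noise. Applied to both changes together, it shows that one can
cancel the other. A volume estimate turns the last two facts into differential
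privacy, with the original constants and with no smoothness assumption on the
penalty.

\begin{thebibliography}{99}

\bibitem{Homer} N.~Homer et al.: Resolving individuals contributing trace
amounts of DNA to highly complex mixtures using high-density SNP genotyping
microarrays. PLoS Genetics 4(8), e1000167 (2008)

\bibitem{Dwork} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith: Calibrating noise to
sensitivity in private data analysis. In: Theory of Cryptography Conference
(2006)

\bibitem{Uhler} C.~Uhler, A.~Slavkovi\'c, S.~E.~Fienberg: Privacy-preserving
data sharing for genome-wide association studies. Journal of Privacy and
Confidentiality 5(1) (2013)

\bibitem{Johnson} A.~Johnson, V.~Shmatikov: Privacy-preserving data exploration
in genome-wide association studies. In: KDD (2013)

\bibitem{Yu} F.~Yu, M.~Rybar, C.~Uhler, S.~E.~Fienberg: Differentially-private
logistic regression for detecting multiple-SNP association in GWAS databases.
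arXiv:1407.8067 (2014)

\bibitem{CV} K.~Chaudhuri, S.~Vinterbo: A stability-based validation procedure
for differentially private machine learning. In: NIPS, 2652--2660 (2013)

\bibitem{BE} O.~Bousquet, A.~Elisseeff: Stability and generalization. Journal of
Machine Learning Research 2, 499--526 (2002)

\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni, A.~D.~Sarwate: Differentially private
empirical risk minimization. Journal of Machine Learning Research 12, 1069--1109
(2011)

\bibitem{LR} A.~Lowy, M.~Razaviyayn: Output perturbation for differentially
private convex optimization: faster and more general. arXiv:2102.04704

\bibitem{KST} D.~Kifer, A.~Smith, A.~Thakurta: Private convex empirical risk
minimization and high-dimensional regression. In: COLT (2012)

\bibitem{RKW} R.~Redberg, A.~Koskela, Y.-X.~Wang: Improving the privacy and
practicality of objective perturbation for differentially private linear
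learners. In: NeurIPS (2023). arXiv:2401.00583

\bibitem{WA} A.~Watkins, R.~Arora: Differential privacy of gradient descent on
perturbed objectives. arXiv:2610.02716 (2026)

\bibitem{CC} D.~Cortild, C.~Cartis: Quadratic objective perturbation:
curvature-based differential privacy. arXiv:2605.05905 (2026)

\bibitem{NRVW} S.~Neel, A.~Roth, G.~Vietri, Z.~S.~Wu: Oracle efficient private
non-convex optimization. In: ICML (2020). arXiv:1909.01783

\bibitem{Tian} X.~Tian Harris, S.~Panigrahi, J.~Markovic, N.~Bi, J.~Taylor:
Selective sampling after solving a convex problem. arXiv:1609.05609 (2016)

\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy: Measure Theory and Fine Properties of
Functions. CRC Press (1992)

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{pf:stability}

\begin{lemma}\label{lem:min}
Let $F$ be $\mu$-strongly convex on a convex set $\Theta$, with $\mu>0$, and let
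$g$ be any real function. Let $u$ minimize $F$ and let $v$ minimize $F+g$ over
$\Theta$.
\begin{enumerate}
\item[(i)] If $g$ is $K$-Lipschitz, then $\norm{u-v}_2\le K/\mu$.
\item[(ii)] If $g$ is differentiable at $v$ and $\nabla g(v)=0$, then $u=v$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:min}]
For $0<\tau<1$ put $u_\tau=u+\tau(v-u)$ and $v_\tau=v+\tau(u-v)$. Adding
\eqref{eq:sc} for these two points, and then using the minimality of $u$ and of
$v$, we get
\[
\mu\tau(1-\tau)\norm{u-v}_2^2
\le\bigl[F(u)-F(u_\tau)\bigr]+\bigl[F(v)-F(v_\tau)\bigr]
\le g(v_\tau)-g(v).
\]
The right side is at most $K\tau\norm{u-v}_2$ in case (i) and is $o(\tau)$ in
case (ii). Divide by $\tau$ and let $\tau\to0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:stability}]
Take $E=\{b:\norm{b}_2\le\xi\}$ and $b\in E$. Let $\theta$ and $\theta'$
minimize $L_T$ and $L_{T'}$. Both $L_T$ and $P$ are $\mu$-strongly convex, and
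$P$ is minimized at $0$. The difference $L_{T'}-L_T$ is $(2\gamma/n)$-Lipschitz
and the difference $L_T-P$ is $\mu R$-Lipschitz. So Lemma~\ref{lem:min}(i) gives
\[
\norm{\theta-\theta'}_2\le\frac{2\gamma}{n\mu},\qquad \norm{\theta}_2\le R .
\]
The first bound yields $\beta_1$, because $q(\cdot,V)$ is $\kappa$-Lipschitz.
The second yields $\beta_2$, because replacing $d$ by $d'$ in $V$ changes
$q(\theta,V)$ by $\bigl(h(\theta;d)-h(\theta;d')\bigr)/m$. Finally,
$0\le h\le\min\{h^*,h_0+\kappa R\}$ on the ball of radius $R$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}
\label{pf:privacy}

We write $\vol$ for Lebesgue outer measure, so that images of sets need not be
shown measurable.

\begin{lemma}\label{lem:vol}
Let $\Theta\subseteq\R^s$ be convex and let $u:\R^s\to\Theta$ be
$(1/\mu)$-Lipschitz. Suppose that on $\Theta$ the Hessian of $g$ is continuous,
of rank at most $1$ and of operator norm at most $a\mu$. Then the map
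$\Phi(b)=b-\nabla g(u(b))$ satisfies
\[
\vol\Phi(A)\le(1+a)\vol A\qquad\text{for every Borel set }A\subseteq\R^s .
\]
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:vol}]
Fix $\eta>0$ and a point $b_0$. Choose orthonormal coordinates in which rows
$2,\dots,s$ of $\nabla^2g(u(b_0))$ vanish. By continuity these rows have norm at
most $\eta^2\mu$ on the intersection of $\Theta$ with a small ball around
$u(b_0)$. Apply the mean value theorem on this convex set. It shows that, on
some open ball $U$ around $b_0$, the function $\Phi_i(b)-b_i$ is $a$-Lipschitz
for $i=1$ and $\eta^2$-Lipschitz for $i\ge2$.

Consider a coordinate box $Q\subset U$ with sides
$\rho,\eta\rho,\dots,\eta\rho$. Its diameter is at most $\sigma\rho$, where
$\sigma=1+s\eta$. Thus $\Phi(Q)$ lies in a box whose first side is
$\rho+a\sigma\rho$ and whose other sides are $\eta\rho+\eta^2\sigma\rho$. Hence
\[
\vol\Phi(Q)\le C_\eta\vol Q,\qquad C_\eta=(1+a\sigma)(1+\eta\sigma)^{s-1}.
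\]

Every open subset of $U$ is a countable disjoint union of such boxes (rescaled
half-open dyadic cubes). So the bound holds for open subsets of $U$ and, by
outer regularity, for all subsets of $U$. Countably many of the balls $U$ cover
$\R^s$. Splitting $A$ into disjoint Borel pieces, one in each ball, gives
$\vol\Phi(A)\le C_\eta\vol A$. As $\eta\to0$, $C_\eta\to1+a$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:privacy}]
Multiply the objective by $\epsilon n/\varphi$. The algorithm then returns
$\theta_{F_D}(b)$, where
\[
\theta_F(b)=\arg\min_{\theta\in\Theta}\bigl[F(\theta)+b^T\theta\bigr],\qquad
F_D=\frac{\epsilon}{\varphi}\Bigl(\sum_{d\in D}l(\cdot\,;d)+nr\Bigr).
\]
If $D\sim D'$, we can pass from $F_{D'}$ to $F_D$ in two steps, deleting one
loss term and inserting another while keeping $nr$ fixed. Each step replaces a
function $F$ by $F+g$, where $g=\pm\frac{\epsilon}{\varphi}\,l(\cdot\,;d)$. Both
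$F$ and $F+g$ are $\mu$-strongly convex with $\mu=\epsilon n\lambda/\varphi$. By
Lemma~\ref{lem:min}(i), applied to a linear perturbation, $\theta_F$ and
$\theta_{F+g}$ are $(1/\mu)$-Lipschitz. For a Borel set $S$, the sets
$A=\theta_F^{-1}(S)$ and $A'=\theta_{F+g}^{-1}(S)$ are therefore Borel, and it
suffices to show that
\begin{equation}\label{eq:step}
\PP(b\in A')\le e^{\epsilon/2}\,\PP(b\in A).
\end{equation}

Put $\Phi(b)=b-\nabla g(\theta_F(b))$. We claim that $A'\subseteq\Phi(A)$. Given
$b'\in A'$, let $v=\theta_{F+g}(b')\in S$ and $b=b'+\nabla g(v)$. Then $v$
minimizes
\[
F(\theta)+g(\theta)+b'^T\theta
=\bigl[F(\theta)+b^T\theta\bigr]+\bigl[g(\theta)-\nabla g(v)^T\theta\bigr].
\]
The second bracket has zero gradient at $v$, so $\theta_F(b)=v$ by
Lemma~\ref{lem:min}(ii). Thus $b\in A$ and $\Phi(b)=b'$, as claimed.

Next, $\norm{\Phi(b)-b}_j\le\epsilon\kappa_j/\varphi\le\epsilon/2$, so the noise
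density satisfies $f(\Phi(b))\le e^{\epsilon/4}f(b)$. For every $z>0$ it follows
that
\[
A'\cap\{f>z\}\ \subseteq\ \Phi\bigl(A\cap\{e^{\epsilon/4}f>z\}\bigr).
\]
Apply Lemma~\ref{lem:vol} with $u=\theta_F$ and $a=c/(n\lambda)$, and integrate
over $z$:
\begin{align*}
\PP(b\in A')&=\int_0^\infty\vol\bigl(A'\cap\{f>z\}\bigr)\,dz\\
&\le(1+a)\int_0^\infty\vol\bigl(A\cap\{e^{\epsilon/4}f>z\}\bigr)\,dz
=(1+a)\,e^{\epsilon/4}\,\PP(b\in A).
\end{align*}
The condition on $\lambda$ says that $1+a\le e^{\epsilon/4}$, which
proves~\eqref{eq:step}. \qed
\end{proof}

\noindent\emph{Remark.}
Lemma~\ref{lem:vol} is a special case of the inequality
$\vol\Phi(A)\le\int_A|\det\nabla\Phi|$ for Lipschitz
maps~\cite[Chapter~3]{EG}. Indeed, almost everywhere $\nabla\Phi=I+M$ with $M$
of rank at most $1$ and norm at most $a$, and then
$|\det(I+M)|=|1+\operatorname{tr}M|\le1+a$. The covering argument above makes
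both that inequality and almost-everywhere differentiability unnecessary.

\end{document}
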